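\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\usepackage{algorithm,algpseudocode}
\algtext*{EndFor}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\PoF}{\mathrm{PoF}}
\newcommand{\Round}{\mathrm{Round}}

\title{The Exact Price of Fairness for Learning in Allocation Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Loans, doctors and police officers are often divided among groups before anyone knows how many candidates for the resource each group contains. \emph{Allocative fairness}, introduced by Elzayn et al., requires the expected fraction of candidates reached to be the same in all groups, up to a tolerance $\alpha$. We determine how much this requirement can cost.

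In the precision discovery model, where units go only to actual candidates, the worst-case price of fairness for randomized allocations is exactly $4/(4-(1-\alpha)^2)$. Perfect fairness therefore forfeits at most a quarter of the optimal utility, for any number of groups and any candidate distributions. The same factor can be achieved with no distributional assumption. We give an efficient algorithm for $T$ rounds in which an adaptive adversary chooses the number of candidates in each group, between one and the total budget, and the algorithm sees only the candidates it reaches. Its realized outcomes, exploration included, are $\alpha$-fair and within this factor of the best fixed \emph{unconstrained} allocation. The error is $\tilde O(1/\sqrt T)$, with polylogarithmic dependence on the number of groups. Neither the factor nor the exponent of $T$ can be improved.

Finally, we find the exact price of fairness on a spectrum of discovery models running from random search to perfect targeting, where each group may have its own model.
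\end{abstract}

\section{Introduction}

An allocator who wants to reach as many candidates as possible sends each unit of a resource where it is most likely to be used. This can leave a candidate's chances heavily dependent on her group. Building on equality of opportunity~\cite{HPS}, Elzayn et al.~\cite{Elzayn} proposed to constrain the allocator so that the \emph{discovery probability}, the expected fraction of a group's candidates who are reached, is nearly equal across groups. Their main example was predictive policing. There the allocator learns only from the incidents its own deployments uncover, so early mistakes can reinforce themselves~\cite{Ensign}.

Two questions decide how widely such a constraint can be used. The first is what it costs. Elzayn et al.\ showed that when units are handed out at random within each group, the cost can grow linearly with the number of groups. For their main model, in which units are targeted precisely, they measured the cost on Philadelphia crime data and found it small, but gave no worst-case bound. Donahue and Kleinberg~\cite{DK} took up the question for a variant of the definition and showed that exact fairness can then cost an unbounded factor. One might conclude that fairness is cheap only for well-behaved data.

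The second question is whether the constraint can be met without a trustworthy model of the population. The learning algorithm of~\cite{Elzayn} assumes fixed distributions from a known one-parameter family. That paper closes by asking about candidates who react to the allocator, about targeting that is neither random nor perfect, and about targeting that differs between groups.

We show that with precise targeting, allocative fairness is cheap on every instance, and that the same guarantee can be learned from censored feedback when the candidates react arbitrarily. We also determine how the price rises as targeting gets worse.

\subsection{Our Results}

We allow the allocator to randomize, but every realized allocation must be integral and within budget. Write
\[
\beta(\alpha)=1-\frac{(1-\alpha)^2}{4}.
\]

In the precision model, some $\alpha$-fair allocation always obtains a $\beta(\alpha)$ fraction of the unconstrained optimum, and this is tight already for two groups (Theorem~\ref{thm:pof}). In particular the price of exact fairness is $4/3$. To our knowledge no finite bound was known at $\alpha=0$, and nothing better than $1/\alpha$ in general. The allocation is simple: it equalizes across groups an \emph{index} that lies between the fraction of candidates missed and the marginal value of another unit.

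We then let an adaptive adversary choose the candidate counts. Censoring is a serious obstacle here, because the learner cannot observe its own unfairness: reaching ten candidates with ten units does not reveal whether there were ten or a hundred. Finding out requires over-allocating, which wastes resources, and a guarantee with a tight constant appears to leave nothing to waste. The usual remedy of exploring at a fixed rate leads to a cumulative error of order $T^{2/3}$. We obtain the constant $\beta(\alpha)$ with error $\tilde O(\sqrt T)$ in both fairness and utility (Theorem~\ref{thm:learn}). The reason this is possible is that the inequality behind Theorem~\ref{thm:pof} is tight only in two rigid situations, and in both the index can be predicted without exploring. Whenever the adversary makes the index hard to predict, it leaves enough slack in that inequality to pay for measuring it. The rate is optimal up to logarithms even for a learner with uncensored feedback (Theorem~\ref{thm:lower}).

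Finally, we attach a \emph{targeting ability} $\theta\in(0,1]$ to discovery models with diminishing returns. It equals $1$ for the precision model and the base rate of candidates for the random model. If every group's model has ability at least $\theta$, the exact worst-case fraction of utility retained is
\begin{equation}\label{eq:beta}
\beta(\alpha,\theta)=
\begin{cases}
\alpha+\theta(1-\alpha), & \theta\le 1/(2-\alpha),\\[2pt]
1-(1-\theta\alpha)^2/(4\theta), & \theta\ge 1/(2-\alpha)
\end{cases}
\end{equation}
(Theorem~\ref{thm:general}). This fraction is also attainable against an adversary when feedback is uncensored (Theorem~\ref{thm:generalonline}).

\subsection{Further Related Work}

Apart from~\cite{Elzayn}, the closest work is that of Donahue and Kleinberg~\cite{DK}. For $v$ units and $c$ candidates they equalize $\E[\min(v,c)]/\E[c]$, which weights individuals equally. The original definition, which we keep, equalizes $\E[\min(v,c)/c]$ and weights days equally. For their version and fractional allocations they prove an upper bound of $1/\alpha$, unboundedness at $\alpha=0$ even with a constant-factor increase in budget, and better bounds for particular families; see also~\cite{MF}. Our results show that the two definitions behave very differently. Prices of fairness that are unbounded, or grow with the number of agents, also appear in~\cite{BFT,BL}. The discovery probability is known in operations research as the expected fill rate, and~\cite{MNR} studies it when each demand is seen before it is served.

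Our proof of Theorem~\ref{thm:pof} borrows from selfish routing. We treat a fair allocation as an equilibrium and use a variational inequality in the style of~\cite{CSS}. The constant $4/3$ and the budget doubling in Corollary~\ref{cor:budget} parallel results of Roughgarden and Tardos~\cite{RT}, and the function $1/\beta(\alpha)$ also arises for partially altruistic routing~\cite{CK}. That such inequalities extend to no-regret play is the theme of~\cite{Roughgarden}.

Without fairness, the precision model is the dark pool problem~\cite{Ganchev}; a recent parametric treatment of censored allocation is~\cite{Montanari}. Agarwal et al.~\cite{ABD} apply exponentiated gradient and randomized rounding to its adversarial version, with regret of order $\sqrt T$ for fractional and $T^{2/3}$ for integral allocations. We use the same two tools with a different update direction. Our fairness argument uses the fact that bounded iterates force average gradients to balance, as in~\cite{GC,AJT}. Our estimator is importance weighted around a prediction, a familiar device in bandit learning~\cite{WL}.

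General results on adversarial long-term constraints do not give our guarantee. Vanishing regret is impossible for such problems in general~\cite{MTY}. The known competitive ratios~\cite{BCC} tend to zero with the margin of strict feasibility, which here is at most $\alpha$, and they require the constraint values to be observed.

\section{Setting}\label{sec:setting}

An allocator has $V$ indivisible units and faces $G$ groups. Group $i$ contains $c_i$ candidates, where $c_i$ is a positive integer with marginal distribution $\mathcal C_i$. The counts may be correlated arbitrarily. An \emph{allocation} is a vector of nonnegative integers with sum at most $V$, and a \emph{lottery} $X$ is a random allocation drawn independently of the counts. A \emph{discovery model} specifies the number $o_i\le\min(X_i,c_i)$ of candidates reached in group $i$. The utility is $\chi(X)=\sum_i\E[o_i]$, and $w^*$ denotes an allocation that maximizes it.

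We round fractional vectors by systematic sampling~\cite{Madow}. For $x\in\mathbb R_{\ge0}^G$ and $U$ uniform on $[0,1)$, let
\[
\Round(x)_i=\lfloor U+x_1+\dots+x_i\rfloor-\lfloor U+x_1+\dots+x_{i-1}\rfloor .
\]
Coordinate $i$ lies in $\{\lfloor x_i\rfloor,\lceil x_i\rceil\}$ and has mean $x_i$, and the coordinates sum to at most $\lceil\sum_i x_i\rceil$. Hence $\E[d(\Round(x)_i)]=d(x_i)$ for every function $d$ that is linear between consecutive integers, such as $\min(\cdot,c)$. We identify a fractional vector $v$ of sum at most $V$ with the lottery $\Round(v)$.

\subsection{Allocative Fairness}

\begin{definition}[\cite{Elzayn}, extended to lotteries]
The discovery probability of group $i$ is $f_i(X)=\E[o_i/c_i]$. For $\alpha\in[0,1]$, the lottery $X$ is $\alpha$-fair if $|f_i(X)-f_j(X)|\le\alpha$ for all $i,j$. The worst-case price of fairness is
\[
\PoF(\alpha)=\sup_{G,V,\mathcal C}\ \frac{\chi(w^*)}{\max\{\chi(X): X\text{ is $\alpha$-fair}\}} .
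\]
\end{definition}

Randomization is needed because the only deterministic allocation that is exactly fair may be the empty one. Remark~\ref{rmk:conventions} treats deterministic allocations, and also days with no candidates, on which $o_i/c_i$ is undefined. Since $\PoF(1)=1$, we assume $\alpha<1$ from now on.

\section{The Precision Discovery Model}\label{sec:precision}

In the precision model $o_i=\min(X_i,c_i)$. Throughout this section,
\[
\kappa=\frac{1-\alpha}{2},\qquad \beta=\beta(\alpha)=1-\kappa^2 .
\]
Section~\ref{sec:index} defines the index, and Section~\ref{sec:pof} uses it to compute the price of fairness. Section~\ref{sec:limits} states the learning problem and a lower bound. Section~\ref{sec:learn} gives an algorithm that matches it.

\subsection{An Index for Fair Allocation}\label{sec:index}

Suppose $v\ge0$ units meet $c$ candidates. The fraction missed is $y(v,c)=(1-v/c)_+$, and the marginal value of more resource is $\ind{c>v}$. Exact fairness equalizes the expectation of the first quantity across groups, while an optimal allocation balances that of the second. Our \emph{index} is the marginal value, capped at $\alpha$ above the fraction missed:
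\[
h(v,c)=\min\big\{\ind{c>v},\ y(v,c)+\alpha\big\}=\ind{c>v}\,(1-z),\qquad z=(v/c-\alpha)_+ .
\]
It is non-increasing and right-continuous in $v$, and
\begin{equation}\label{eq:sandwich}
y(v,c)\le h(v,c)\le y(v,c)+\alpha .
\end{equation}
To compare $v$ with another amount $w\ge 0$, define the \emph{slack}
\[
\psi(v,w,c)=\min(v,c)+h(v,c)(w-v)-\beta\min(w,c).
\]

\begin{lemma}\label{lem:slack}
If $c\le v$, then $\psi\ge\kappa^2c$. If $c>v$, then $\psi\ge\min(w,c)(z-\kappa)^2$ and $\psi\ge z(v-w)$. In particular $\psi\ge0$ always.
\end{lemma}
\begin{proof}
If $c\le v$ then $\psi=c-\beta\min(w,c)\ge\kappa^2c$. Let $c>v$. For $w\le c$ we have $\psi=\kappa^2w+z(v-w)$, which is affine in $w$ and at least $z(v-w)$. At $w=0$ it equals $zv$. Either $z=0$ or $1-v/c=2\kappa-z$, so at $w=c$ it equals $c(\kappa^2-z(2\kappa-z))=c(z-\kappa)^2$. Therefore
\[
\psi=(1-w/c)\,zv+w(z-\kappa)^2\qquad(0\le w\le c).
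\]
For $w\ge c$ the slack is non-decreasing in $w$, and $z(v-w)\le0$.
\end{proof}

\subsection{Price of Fairness}\label{sec:pof}

\begin{thm}\label{thm:pof}
In the precision model, $\displaystyle \PoF(\alpha)=\frac{4}{4-(1-\alpha)^2}$. The supremum is approached with two groups.
\end{thm}

We first check that expected indices can be equalized, allowing for jumps.

\begin{lemma}\label{lem:equalize}
Let $H_1,\dots,H_G:[0,\infty)\to[0,1]$ be non-increasing and right-continuous. There are $v\in\mathbb R^G_{\ge0}$ with $\sum_iv_i=V$ and $\mu\ge0$ such that $H_i(v_i)\le\mu$ for all $i$, and $H_i(v_i-)\ge\mu$ whenever $v_i>0$.
\end{lemma}
\begin{proof}
Let $v$ maximize $\sum_i\int_0^{v_i}H_i$ subject to $\sum_iv_i=V$. Choose $j$ with $H_j(v_j)$ largest, and call this value $\mu$. If $v_i>0$ and $H_i(v_i-)<\mu$, then $i\ne j$, and moving a small amount from $i$ to $j$ increases the objective.
\end{proof}

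\begin{proof}[Proof of Theorem~\ref{thm:pof}]
Apply Lemma~\ref{lem:equalize} to $H_i(x)=\E[h(x,c_i)]$, and let $f_i$ be the discovery probabilities of the resulting $v$. If $v_i=0$ then $f_i=0\le f_j$ for all $j$. If $v_i>0$, then~\eqref{eq:sandwich} and the continuity of $y$ give
\[
1-f_j\le H_j(v_j)\le\mu\le H_i(v_i-)\le1-f_i+\alpha .
\]
So $v$ is $\alpha$-fair.

Let $u_i(x)=\E[\min(x,c_i)]$. By Lemma~\ref{lem:slack}, $\beta u_i(w_i^*)\le u_i(x)+H_i(x)(w_i^*-x)$ for every $x\ge0$. Take $x=v_i$ if $w_i^*\ge v_i$, and let $x\uparrow v_i$ otherwise. In both cases
\[
\beta u_i(w_i^*)\le u_i(v_i)+\mu(w_i^*-v_i).
\]
Summing over $i$ gives $\beta\chi(w^*)\le\chi(v)$.

For tightness, let $c_1=V$ always. Let $c_2=1$ with probability $\kappa$ and $c_2=V^2$ otherwise. Then $\chi(w^*)=V$. A lottery with $\E[X_1]=xV$ has $f_1=x$ and $f_2\le\kappa+1/V$, so fairness forces $x\le\kappa+\alpha+1/V=1-\kappa+1/V$. Its utility is at most
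\[
xV+(1-\kappa)(1-x)V+1=(1-\kappa+\kappa x)V+1\le\beta V+2 .
\]
Now let $V\to\infty$.
\end{proof}

The loss can also be made up with extra resources. Omitted proofs from this section are in Appendix~\ref{app:precision}.

\begin{cor}\label{cor:budget}
Some $\alpha$-fair lottery with budget $\lceil(1+(1-\sqrt\alpha)^2)V\rceil\le 2V$ has at least the utility of an optimal allocation with budget $V$.
\end{cor}

\begin{rmk}\label{rmk:conventions}
Fixing an outcome of $\Round(v)$ changes each $f_i$ by at most $\omega=\max_i\E[1/c_i]$. The best outcome is therefore a deterministic $(\alpha+2\omega)$-fair allocation with utility at least $\beta\chi(w^*)$. If $c_i=0$ is allowed and $f_i$ is defined conditionally on $c_i\ge1$, then Theorem~\ref{thm:pof} applied to the conditional distributions gives an $\alpha$-fair lottery with utility at least $\beta\chi(w^*)\min_i\Pr[c_i\ge1]$.
\end{rmk}

\subsection{Limits on Learning Fair Allocations}\label{sec:limits}

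We now drop the candidate distributions. In round $t=1,\dots,T$ an adversary who knows the algorithm and the whole past chooses $c^t\in\{1,\dots,V\}^G$. The learner draws an allocation $X^t$ using fresh randomness and observes only $o_i^t=\min(X_i^t,c_i^t)$. Let $F_i^t=o_i^t/c_i^t$.

\begin{definition}\label{def:error}
A run has \emph{error at most $\Delta$} if, for all groups $i,j$ and all allocations $w$,
\begin{align}
\Big|\sum_{t}F_i^t-\sum_tF_j^t\Big|&\le\alpha T+\Delta,\label{eq:fair}\\
\sum_{t,i}o_i^t&\ge\beta\sum_{t,i}\min(w_i,c_i^t)-V\Delta.\label{eq:util}
\end{align}
\end{definition}

Both conditions concern realized outcomes in all rounds, and $w$ need not be fair.

\begin{rmk}
Some bound such as $c_i^t\le V$ is necessary. The constant sequences $c^t=(V,V)$ and $c^t=(V^2,V)$ produce the same observations. A run satisfying~\eqref{eq:fair} for both uses at most a $3\alpha+3\Delta/T+2/V$ fraction of its budget, although every unit would be useful. The bound applies to each group separately, so total demand may still be $G$ times the supply.
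\end{rmk}

\begin{thm}\label{thm:lower}
Fix $\alpha<1$. For all large $T$ there is an instance with $G=T^2+1$, $V=T^3$ and counts drawn i.i.d.\ over rounds, on which every algorithm fails to have error at most $\sqrt T$ with probability at least $1/2$. This holds even if the algorithm knows the distribution and sees $c^t$ after each round.
\end{thm}
\begin{proof}
Let $c_1^t=V$. Independently for each $j>1$ and $t$, let $c_j^t=1$ with probability $\kappa$ and $c_j^t=V$ otherwise. Call $j>1$ \emph{unlucky} if $c_j^t=1$ in at most $\kappa T-5\sqrt T/\kappa$ rounds. By the central limit theorem this has probability bounded away from zero. So for large $T$, at least $T$ groups are unlucky with probability at least $3/4$. The martingale
\[
M=\sum_t\sum_{j>1}\frac{X_j^t}{V}\big(\ind{c_j^t=V}-(1-\kappa)\big)
\]
has variance at most $T/4$, so $M\le\sqrt T$ with probability at least $3/4$.

Suppose both events occur. Some unlucky $j$ receives at most $V$ units over the whole run, so $\sum_tF_j^t\le\kappa T-5\sqrt T/\kappa+1$. If~\eqref{eq:fair} holds with $\Delta=\sqrt T$, then $x=\sum_tX_1^t/V$ is at most $(1-\kappa)T-5\sqrt T/\kappa+1+\sqrt T$. Counts equal to one contribute at most $T^3=V$ discoveries in all. Hence
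\[
\frac1V\sum_{t,i}o_i^t\le x+(1-\kappa)(T-x)+M+1\le\beta T-3\sqrt T+2 .
\]
This violates~\eqref{eq:util} for the allocation that gives everything to group $1$.
\end{proof}

\subsection{Learning from Censored Feedback Against an Adversary}\label{sec:learn}

Fix $\delta\in(0,1)$ and let $L=\lceil\log_2(16GVT/\delta)\rceil$.

\begin{thm}\label{thm:learn}
Against every adversary, with probability at least $1-\delta$, Algorithm~\ref{alg:learn} has error at most
\[
O\big((1-\alpha)^{-3}L^{5/2}\sqrt T\big),
\]
where the implied constant is absolute. Each round takes a number of arithmetic operations polynomial in $G$ and $L$.
\end{thm}

By Theorem~\ref{thm:lower}, neither $\beta$ nor the exponent of $T$ can be improved.

The algorithm keeps a fractional \emph{target} $v^t$ and updates it by exponential weights, using an estimate of the index in place of a gradient. To estimate the index it occasionally \emph{probes} a group with extra units. Large probes are rare, but some large deployments are unavoidable without distributional assumptions~\cite[Theorem 2]{Elzayn}. We describe in turn how to probe, what to estimate, and how often to probe.

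\paragraph{Deployment.}
Algorithm~\ref{alg:deploy} takes a positive target $v$ with $\sum_iv_i=V$ and probing rates $\gamma_i\in(0,1/12]$ such that $\sum_j\gamma_jv_j/V\le2\gamma_i$ for every $i$.

\begin{algorithm}[ht]
\caption{$\mathrm{Deploy}(v,\gamma)$}\label{alg:deploy}
\begin{algorithmic}
\State Draw $\ell$ uniformly from $\{0,\dots,L-1\}$ and let $s\gets\min(2^\ell,V)$. \Comment{Size of a probe.}
\State $Z\gets\Round\big((\gamma_i\min(1,v_i/s))_i\big)$ and $B\gets s\sum_iZ_i$. \Comment{Groups to probe.}
\State $Y\gets\Round\big(((1-\gamma_i)(1-B/V)v_i)_i\big)$, with fresh randomness. \Comment{Share what is left.}
\State \Return $X=sZ+Y$.
\end{algorithmic}
\end{algorithm}

Fix a group, drop its subscript, and write $P(k)=\Pr[X\ge k]$. The learner can compute the law of $X$: for each $\ell$ the vector $Z$ takes at most $G+1$ values, and given $\ell$ and $Z$ each $Y_i$ takes at most two.

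\begin{lemma}\label{lem:deploy}
Algorithm~\ref{alg:deploy} always returns an allocation. For each group and all $c,k\in\{1,\dots,V\}$:
\begin{enumerate}
\item[(a)] $(1-3\gamma)\min(v,c)\le\E[\min(X,c)]\le\min(v,c)$;
\item[(b)] $P(k)\ge(\gamma/L)\min(1,v/(2k))$;
\item[(c)] $P(\lceil v/2\rceil)\ge1/4$ if $v>2$.
\end{enumerate}
\end{lemma}

By (a), probing lowers the group's discovery probability by
\begin{equation}\label{eq:xi}
\xi(c)=\frac{\min(v,c)-\E[\min(X,c)]}{c}\in\big[0,\ 3\gamma\min(1,v/c)\big].
\end{equation}
We will estimate $h+\xi$, so that groups are compensated for this loss.

\paragraph{Estimation.}
Let $I(x)=\ind{o\ge x}/P(\lceil x\rceil)$ for $1<x\le V$. Let $I(x)=1$ for $x\le1$ and $I(x)=0$ for $x>V$. Then $\E[I(x)]=\ind{c\ge x}$.

The count is \emph{revealed} if $o<X$ or $X=V$. This happens exactly when $X\ge\min(c+1,V)$, and then $o=c$. Let $J=\ind{\text{revealed}}/P(\min(c+1,V))$. Then $\E[J]=1$, and the learner can compute the product of $J$ with any known function of $c$.

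Given a \emph{guess} $\sigma\in\{0,\kappa\}$ for $z$, we predict the index to be
\[
g(c)=(1-\sigma)\ind{c\ge v/2}+\sigma\ind{c\ge4v}.
\]
The \emph{surprise} $R$ and the estimate $\hat h$ are
\begin{equation}\label{eq:est}
R=\sigma I(4v)+\big(h(v,c)-g(c)\big)J,\qquad \hat h=(1-\sigma)I(v/2)+\xi(c)J+R .
\end{equation}
Say that the guess $0$ \emph{fits} an amount $w$ if $w\le v/2$, and that the guess $\kappa$ fits $w$ if $w\ge v/4$. The two guesses correspond to the two ways in which the slack in Lemma~\ref{lem:slack} can vanish. Part (c) of the next lemma is what makes exploration affordable: under a fitting guess, slack bounds variance.

\begin{lemma}\label{lem:est}
For every $c\in\{1,\dots,V\}$ and either guess:
\begin{enumerate}
\item[(a)] $\E[\hat h]=h(v,c)+\xi(c)$;
\item[(b)] $|\hat h-R|\le16L$, $\ |R|\le16L/\gamma$, and $\gamma\E[R^2]\le64L$;
\item[(c)] if the guess fits $w$, then $v\gamma\E[R^2]\le256L\,\psi(v,w,c)/\kappa^2$.
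\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from the expectations of $I$ and $J$. By Lemma~\ref{lem:deploy},
\[
I(v/2)\le4,\qquad I(4v)\le16L/\gamma,\qquad J\le(4L/\gamma)\max(1,c/v).
\]
With~\eqref{eq:xi} this gives $|\hat h-R|\le4+12L\le16L$. The quantity $|h-g|$ equals
\[
0\ \ (c<v/2),\qquad 1-\sigma\ \ (v/2\le c\le v),\qquad |z-\sigma|\ \ (v<c<4v),\qquad z\ \ (c\ge4v).
\]
Since $z\le v/c$ and $\sigma\le1/2$, we get $|h-g|\max(1,c/v)\le2$ in every case, and so $|R|\le16L/\gamma$. Moreover $\gamma\E[R^2]\le32Lr$, where
\[
r=\sigma^2\ind{c\ge4v}+(h-g)^2\max(1,c/v)\le2 .
\]
This proves (b). For (c) it suffices to show $vr\le8\psi/\kappa^2$, which we do using Lemma~\ref{lem:slack} and $\kappa\le 1/2$.
\begin{itemize}
\item If $c<v/2$, then $r=0$.
\item If $v/2\le c\le v$, then $r\le1$ and $\psi\ge\kappa^2v/2$.
\item If $c>v$ and $\sigma=0$, then $r=z^2c/v\le z$ and $\psi\ge z(v-w)\ge zv/2$.
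\item If $v<c<4v$ and $\sigma=\kappa$, then $r\le4(z-\kappa)^2$ and $\psi\ge v(z-\kappa)^2/4$.
\item If $c\ge4v$ and $\sigma=\kappa$, then $z\le\kappa/2$. So $r\le\kappa^2+z\le1/2$ and $\psi\ge v\kappa^2/16$.\qedhere
\end{itemize}
\end{proof}

\paragraph{Probing rates.}
The learner does not know the comparator $w$, so it knows neither the slack nor which guess fits. But if $v_i$ is confined to a range of ratio two, a single guess fits $w_i$ throughout that range. Let $\bar v_n=2^{-n}V$. A target has \emph{scale} $n<L$ if it lies in $(\bar v_n/2,\bar v_n]$, and scale $L$ if it is at most $\bar v_L$. A \emph{cell} is a pair $(i,n)$ of a group and a scale. Each cell keeps a counter of its squared surprises. Whenever the counter passes an integer, the cell switches its guess and doubles its rate. The parameters, whose constants we have not optimized, are
\[
\epsilon=2^{-11},\qquad \lambda=\frac{\epsilon^2\kappa^2}{LT},\qquad \rho_0=32L\sqrt\lambda=32\epsilon\kappa\sqrt{L/T},\qquad \eta=\lambda\rho_0T=\frac{32\epsilon^3\kappa^3}{\sqrt{LT}} .
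\]

\begin{algorithm}[ht]
\caption{Fair allocation from censored feedback}\label{alg:learn}
\begin{algorithmic}
\State $N_{in}\gets0$ for every cell $(i,n)$.
\For{$t=1,\dots,T$}
\State Set $v_i^t\propto\exp\big(\eta\sum_{t'<t}\hat h_i^{t'}\big)$, with $\sum_iv_i^t=V$.
\For{each group $i$}
\State Let $n_i$ be the scale of $v_i^t$ and $p\gets\lfloor N_{in_i}\rfloor$. \Comment{The cell's current \emph{phase}.}
\State $\sigma_i^t\gets\kappa\cdot(p\bmod2)$ and $\rho_i^t\gets\min(1/24,\,2^p\rho_0)$.
\EndFor
\State $\gamma_i^t\gets\rho_i^t+\sum_j\rho_j^tv_j^t/V$ for each $i$.
\State Play $X^t=\mathrm{Deploy}(v^t,\gamma^t)$ and observe $o^t$.
\State For each $i$, compute $R_i^t$ and $\hat h_i^t$ from~\eqref{eq:est}, and add $\lambda(R_i^t)^2$ to $N_{in_i}$.
\EndFor
\end{algorithmic}
\end{algorithm}

Since $\sum_j\gamma_j^tv_j^t=2\sum_j\rho_j^tv_j^t$, the rates meet the requirements of Algorithm~\ref{alg:deploy}.

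\subsection*{Proof of Theorem~\ref{thm:learn}}

Let $\Delta=\kappa^{-3}L^{5/2}\sqrt T$. Every run has error at most $T$, so we may assume $T\ge\max(L^3,\kappa^{-2})$. Then $L\rho_0\le16\epsilon$ and $\gamma_i^t\ge\rho_0$. Define the \emph{charge} $a_i^t=\lambda\gamma_i^t(R_i^t)^2$. Lemma~\ref{lem:est}(b) gives
\begin{equation}\label{eq:ranges}
\lambda(R_i^t)^2\le\frac14,\qquad a_i^t\le\frac{\rho_0}4,\qquad \eta|\hat h_i^t|\le\frac{32L\eta}{\rho_0}=32\epsilon^2\kappa^2\le\frac12 .
\end{equation}
Let $\E_t$ denote expectation given the past and $c^t$. We write $h_i^t=h(v_i^t,c_i^t)$, and similarly $\xi_i^t$. We use three standard inequalities.

\begin{lemma}\label{lem:standard}
Let $(Y_t)$ be adapted to the run.
\begin{enumerate}
\item[(a)] If $\eta|Y_t|\le1/2$, then with probability at least $1-e^{-2L}$ we have $\sum_{t\le\tau}(Y_t-\E_tY_t)\le\eta\sum_{t\le\tau}Y_t^2+2L/\eta$ for all $\tau$.
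\item[(b)] If $0\le Y_t\le m$, then with probability at least $1-e^{-2L}$ we have $\sum_tY_t\le2\sum_t\E_tY_t+2Lm$.
\item[(c)] If $v_i^t\propto\exp(\eta\sum_{t'<t}q_i^{t'})$ with $\eta|q_i^t|\le1$, and $v^t$ and $w\ge0$ each have sum $V$, then $\sum_{t,i}q_i^t(w_i-v_i^t)\le V\ln G/\eta+\eta\sum_{t,i}v_i^t(q_i^t)^2$.
\end{enumerate}
\end{lemma}

Let $A_{in}(\sigma)$ be the total charge of the rounds in which group $i$ has scale $n$ and guess $\sigma$. Let $\bar A_{in}(\sigma)$ be the sum of $\E_ta_i^t$ over the same rounds. Let $A'_{in}$ be the part of $A_{in}(0)$ from those rounds in which the running value of $\bar A_{in}(0)$, current round included, is at most $\rho_0L$. Whether a round is counted in any of these sums is determined by the past and $c^t$.

We work on the event that all of the following hold.
\begin{itemize}
\item Lemma~\ref{lem:standard}(a) holds for each $\pm\hat h_i^t$ and for $\sum_iv_i^t\hat h_i^t/V$.
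\item Each of $\sum_tF_i^t$ and $\sum_{t,i}o_i^t/V$ is within $2\sqrt{LT}$ of the sum of its conditional expectations (Azuma's inequality).
\item By Lemma~\ref{lem:standard}(b), with $m=\rho_0/4$ and $m=V\rho_0/2$ respectively,
\begin{align}
A_{in}(\sigma)&\le2\bar A_{in}(\sigma)+\rho_0L/2\qquad\text{for all }i,n,\sigma,\label{eq:cell}\\
\sum_{i,\,n<L}\bar v_nA'_{in}&\le2\sum_{i,\,n<L}\bar v_n\min\{\bar A_{in}(0),\rho_0L\}+V\rho_0L.\label{eq:all}
\end{align}
\end{itemize}
These are at most $5GL$ one-sided bounds, each failing with probability at most $e^{-2L}$. So the event has probability at least $1-\delta$. It does not depend on a comparator.

\paragraph{Accuracy of the Estimates.}
Doubling keeps the total squared surprise small in every group.

\begin{lemma}\label{lem:counter}
Let $N_{in}$ be the final counter of a cell and $p=\lfloor N_{in}\rfloor$. Then $2^p\rho_0<1/24$ and $N_{in}=O(L)$. Moreover $2^p\rho_0\le8A_{in}(0)$ if $p\ge1$, and $2^p\rho_0\le8A_{in}(\kappa)$ if $p\ge2$.
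\end{lemma}
\begin{proof}
By~\eqref{eq:ranges}, the rounds played in each completed phase $p'<p$ raise the counter by at least $1/2$. Their total charge is therefore at least $\frac12\min(1/24,2^{p'}\rho_0)$. Taking $p'\in\{p-1,p-2\}$ of the appropriate parity proves the last two claims with $\min(1/24,2^p\rho_0)$ on the left. By~\eqref{eq:cell} and Lemma~\ref{lem:est}(b),
\[
8A_{in}(0)\le8(128L\lambda T+\rho_0L/2)\le256\epsilon^2+64\epsilon<1/24 .
\]
Since also $\rho_0<1/24$, we conclude that $2^p\rho_0<1/24$. Finally $N_{in}<p+1\le\log_2(1/\rho_0)=O(L)$, using $T\ge\kappa^{-2}$.
\end{proof}

For each group it follows that
\[
\eta\sum_t(\hat h_i^t)^2\le2\eta(16L)^2T+2\rho_0T\sum_nN_{in}=O(\Delta).
\]
Since $L/\eta=O(\Delta)$ as well, Lemma~\ref{lem:standard}(a) gives
\begin{equation}\label{eq:accurate}
\Big|\sum_{t\le\tau}\big(\hat h_i^t-h_i^t-\xi_i^t\big)\Big|=O(\Delta)\qquad\text{for all $i$ and $\tau$.}
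\end{equation}

\paragraph{Fairness of the Allocations.}
Let $\bar F_i^t=\E_tF_i^t=1-y(v_i^t,c_i^t)-\xi_i^t$. By~\eqref{eq:sandwich},
\begin{equation}\label{eq:gap}
\bar F_i^t-\bar F_j^t\le\alpha+(h_j^t+\xi_j^t)-(h_i^t+\xi_i^t).
\end{equation}
Let $\tau$ be the last round with $v_i^\tau\ge1/(GT)$. It exists because $v_i^1=V/G$. The update rule gives
\[
\sum_{t<\tau}(\hat h_j^t-\hat h_i^t)=\frac1\eta\ln\frac{v_j^\tau}{v_i^\tau}\le\frac L\eta .
\]
With~\eqref{eq:accurate} and~\eqref{eq:gap}, this shows $\sum_{t<\tau}(\bar F_i^t-\bar F_j^t)\le\alpha T+O(\Delta)$. Round $\tau$ adds at most $1$. The later rounds add at most $1$ in total, because there $\bar F_i^t\le v_i^t\le1/T$. Replacing $\bar F$ by $F$ costs $O(\sqrt{LT})$. Exchanging $i$ and $j$ completes the proof of~\eqref{eq:fair}.

\paragraph{Cost of Exploration.}
Fix any allocation $w$. Adding units only raises its utility, so assume $\sum_iw_i=V$. Let $\Psi=\sum_{t,i}\psi(v_i^t,w_i,c_i^t)$ be the total slack. With $p_{in}=\lfloor N_{in}\rfloor$, put
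\[
Q_{in}=\rho_0\max\{2^{p_{in}}-1,\ N_{in}\},\qquad Q=T\sum_{i,n}\bar v_nQ_{in}.
\]
A cell's rate never decreases and $\eta=\lambda\rho_0T$. So $Q$ controls both the resources spent on probes and the variance of the update:
\begin{equation}\label{eq:costs}
\sum_{t,i}\gamma_i^tv_i^t\le2VT\rho_0+2Q,\qquad \eta\sum_{t,i}v_i^t(\hat h_i^t)^2\le2\eta(16L)^2VT+2Q .
\end{equation}
The first term on each right side is $O(V\Delta)$. The quantity $Q$ may be much larger, but the slack covers it.

\begin{lemma}\label{lem:pay}
$Q\le\Psi/16+O(V\Delta)$.
\end{lemma}
\begin{proof}
Always $Q_{in}\le2^{p_{in}}\rho_0\le1$. So cells of scale $L$ contribute at most $TG\bar v_L\le1$, and the sums below run over $n<L$.

Call a cell \emph{heavy} if $w_i>\bar v_n/4$ and \emph{light} otherwise. Summing a geometric series for each group gives $\sum_{\text{heavy}}\bar v_n\le8V$. Let $\sigma_{in}=\kappa$ for heavy cells and $\sigma_{in}=0$ for light ones. This guess fits $w_i$ whenever group $i$ has scale $n$. Since $\bar v_n\le2v_i^t$ in such rounds and all slacks are nonnegative, Lemma~\ref{lem:est}(c) gives
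\begin{equation}\label{eq:expectedcharge}
\sum_{i,n}\bar v_n\bar A_{in}(\sigma_{in})\le512\lambda L\Psi/\kappa^2=512\epsilon^2\Psi/T .
\end{equation}

Next we pass to realized charges. For heavy cells we use~\eqref{eq:cell}. A light cell has $A_{in}(0)=A'_{in}$ if $\bar A_{in}(0)\le\rho_0L$, and otherwise $A_{in}(0)\le3\bar A_{in}(0)$ by~\eqref{eq:cell}. In~\eqref{eq:all}, we bound the minimum by $\bar A_{in}(0)$ for light cells and by $\rho_0L$ for heavy ones. Altogether
\begin{equation}\label{eq:realcharge}
\sum_{i,n}\bar v_nA_{in}(\sigma_{in})\le5\sum_{i,n}\bar v_n\bar A_{in}(\sigma_{in})+21V\rho_0L .
\end{equation}

Finally, we claim that
\[
Q_{in}\le8A_{in}(\sigma_{in})+2\rho_0\ind{(i,n)\text{ is heavy}} .
\]
A light cell with $p_{in}=0$ has used only the guess $0$, so $Q_{in}=\rho_0N_{in}\le A_{in}(0)$. A heavy cell with $p_{in}\le1$ has $Q_{in}\le2\rho_0$. Lemma~\ref{lem:counter} covers all other cases. Combining the claim with~\eqref{eq:expectedcharge} and~\eqref{eq:realcharge},
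\[
Q\le20480\,\epsilon^2\Psi+O(VT\rho_0L)+1\le\Psi/16+O(V\Delta).\qedhere
\]
\end{proof}

\paragraph{Utility of the Allocations.}
By Azuma's inequality, Lemma~\ref{lem:deploy}(a) and the definition of the slack,
\begin{equation}\label{eq:ledger}
\sum_{t,i}o_i^t\ge\beta\sum_{t,i}\min(w_i,c_i^t)+\Psi-\sum_{t,i}h_i^t(w_i-v_i^t)-3\sum_{t,i}\gamma_i^tv_i^t-O(V\Delta).
\end{equation}
We bound the sum involving the index as follows:
\begin{align*}
\sum_{t,i}h_i^t(w_i-v_i^t)
&\le\sum_{t,i}(h_i^t+\xi_i^t)(w_i-v_i^t)+3\sum_{t,i}\gamma_i^tv_i^t\\
&\le\sum_{t,i}\hat h_i^t(w_i-v_i^t)+\eta\sum_{t,i}v_i^t(\hat h_i^t)^2+3\sum_{t,i}\gamma_i^tv_i^t+O(V\Delta)\\
&\le2\eta\sum_{t,i}v_i^t(\hat h_i^t)^2+3\sum_{t,i}\gamma_i^tv_i^t+O(V\Delta).
\end{align*}
The first line uses~\eqref{eq:xi}. The second uses~\eqref{eq:accurate} for the terms in $w$. For the terms in $v^t$ it uses Lemma~\ref{lem:standard}(a) with $Y_t=\sum_iv_i^t\hat h_i^t/V$, where $Y_t^2\le\sum_iv_i^t(\hat h_i^t)^2/V$ by convexity. The third line is Lemma~\ref{lem:standard}(c). Substituting into~\eqref{eq:ledger} and applying~\eqref{eq:costs},
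\[
\sum_{t,i}o_i^t\ge\beta\sum_{t,i}\min(w_i,c_i^t)+\Psi-16Q-O(V\Delta).
\]
Lemma~\ref{lem:pay} now gives~\eqref{eq:util}, which proves Theorem~\ref{thm:learn}.\qed

\section{Between the Random and Precision Models}\label{sec:general}

We now allow imperfect targeting. The \emph{state} of a group consists of its count $c\ge1$ and a \emph{discovery curve} $d$, where $d(k)\le\min(k,c)$ is the expected number of candidates reached by $k$ units. We extend $d$ to real arguments by linear interpolation and write $d'$ for its right derivative. Each group has its own arbitrary distribution over states, so the discovery model may vary across groups and across days.

\begin{definition}
A state is \emph{$\theta$-targeted}, for $\theta\in(0,1]$, if $d$ is concave and
\[
d(k+1)-d(k)\ge\theta\,\big(1-d(k)/c\big)\qquad\text{for all integers }k\ge0 .
\]
\end{definition}

In words, the next unit succeeds with probability at least $\theta$ times the expected fraction of candidates not yet reached. Precision states are $1$-targeted. Suppose instead that the allocator can narrow a group to a list of $m$ people containing all the candidates, and samples from it without replacement. Then $d(k)=c\min(k,m)/m$, which is $(c/m)$-targeted. Taking the list to be the whole group gives the random model of~\cite{Elzayn}. Another example is that of \emph{unreliable units}, each of which succeeds with probability $\theta$ while candidates remain. Here $d(k)=\E[\min(\mathrm{Bin}(k,\theta),c)]$, which is $\theta$-targeted.

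\subsection{Price of Fairness}

\begin{thm}\label{thm:general}
Over all instances in which every state is $\theta$-targeted, the worst-case price of fairness is exactly $1/\beta(\alpha,\theta)$, with $\beta(\alpha,\theta)$ as in~\eqref{eq:beta}.
\end{thm}

At $\theta=1$ this is the value in Theorem~\ref{thm:pof}. As $\theta\to0$ it tends to $1/\alpha$, which is also the limit of the random-model bound of~\cite[Theorem 4]{Elzayn} for many groups of equal size. The price of exact fairness is $1/\theta$ for $\theta\le1/2$ and $4\theta/(4\theta-1)$ for $\theta\ge1/2$. So fairness can be expensive only when targeting is poor, however many groups there are. The proofs for this section are in Appendix~\ref{app:general}.

\subsection{Learning Fair Allocations}

\begin{thm}\label{thm:generalonline}
Suppose an adaptive adversary chooses a $\theta$-targeted state for every group in every round, and the states are revealed after the round. There is an algorithm, given $\alpha$ and $\theta$, that with probability at least $1-\delta$ satisfies~\eqref{eq:fair} and
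\[
\sum_{t,i}o_i^t\ge\beta(\alpha,\theta)\max_w\sum_{t,i}d_i^t(w_i)-V\Delta
\]
with $\Delta=O(\sqrt{LT})$. No upper bound on the counts is needed.
\end{thm}

\section{Conclusion and Future Directions}

The worst-case cost of allocative fairness is governed by the allocator's ability to target candidates. With perfect targeting it is at most a quarter of the optimum. Censored feedback and adversarial candidates do not increase this fraction, provided no single group has more candidates than the whole budget.

Our learning guarantees have limits that suggest further work. They make the run fair as a whole, and say nothing about a single round. They promise a $\beta$ fraction of the unconstrained optimum, whereas on a benign instance the best fair allocation, which~\cite{Elzayn} learns under parametric assumptions, can do better. When candidates react, the benchmark is evaluated on the counts that actually occurred, and a counterfactual comparison would need a model of the reaction. Finally, we do not know which intermediate discovery models allow $\beta(\alpha,\theta)$ to be attained from censored feedback alone.

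\appendix

\section{Omitted Details from Section~\ref{sec:precision}}\label{app:precision}

\begin{proof}[Proof of Corollary~\ref{cor:budget}]
Let $K=1+(1-\sqrt\alpha)^2$. We claim that $\min(w,c)\le\min(v,c)+h(v,c)(Kw-v)$. This is clear if $c\le v$. If $c>v$, the right side minus the left is affine in $w$ on $[0,c]$ and non-decreasing afterwards, and it is nonnegative at $w=0$. At $w=c$ the claim reads $y\le h\cdot(K-1+y)$. This is clear if $h=1$. If $h=y+\alpha$, the Cauchy--Schwarz inequality gives
\[
(y+\alpha)\big((1-\sqrt\alpha)^2+y\big)\ge\big(\sqrt y\,(1-\sqrt\alpha)+\sqrt{\alpha y}\big)^2=y .
\]
Now repeat the proof of Theorem~\ref{thm:pof} with total $KV$, using the claim in place of Lemma~\ref{lem:slack} and comparing $v_i$ with $Kw_i^*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:deploy}]
Let $\Gamma=\sum_j\gamma_jv_j/V\le1/12$. Then $B\le s\lceil\Gamma V/s\rceil\le\max(s,2\Gamma V)\le V$ and $\sum_iY_i\le V-B$. So $X$ is an allocation. Also $\E[B]\le\Gamma V$.

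(a) We have $\E[X_i]\le\gamma_iv_i+(1-\gamma_i)v_i=v_i$, and Jensen's inequality gives the upper bound. For the lower bound, condition on $\ell$ and $Z$ to get
\[
\E[\min(X_i,c)]\ge\E\big[\min\big((1-\gamma_i)(1-B/V)v_i,\,c\big)\big]\ge(1-\gamma_i)(1-\Gamma)\min(v_i,c),
\]
and use $\Gamma\le2\gamma_i$.

(b) With probability $1/L$ we draw $\ell=\lceil\log_2k\rceil$, and then $k\le s<2k$. Given this, $Z_i=1$ with probability $\gamma_i\min(1,v_i/s)$.

(c) Let $k=\lceil v/2\rceil\ge2$. By (a) with $c=\lceil v\rceil$,
\[
\tfrac34v\le\E[\min(X,\lceil v\rceil)]\le(k-1)+(\lceil v\rceil-k+1)P(k)\le\tfrac12v+vP(k).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:standard}]
(a) Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$, the process $\exp\big(\sum_{t\le\tau}(\eta Y_t-\eta^2Y_t^2-\eta\E_tY_t)\big)$ is a nonnegative supermartingale starting at $1$. It ever exceeds $e^{2L}$ with probability at most $e^{-2L}$.

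(b) Since $e^x\le1+2x$ on $[0,1]$, the same holds for $\exp\big(\sum_{t\le\tau}(Y_t-2\E_tY_t)/m\big)$.

(c) The potential $\ln\sum_i\exp(\eta\sum_{t\le\tau}q_i^t)$ starts at $\ln G$ and ends at a value of at least $\eta\sum_{t,i}q_i^tw_i/V$. Since $e^x\le1+x+x^2$ for $|x|\le1$, it grows in round $t$ by at most $\sum_i(v_i^t/V)\big(\eta q_i^t+(\eta q_i^t)^2\big)$.
\end{proof}

\section{Omitted Details from Section~\ref{sec:general}}\label{app:general}

In this appendix $\beta=\beta(\alpha,\theta)$ and $y(v)=1-d(v)/c$. A $\theta$-targeted state has $\theta y(v)\le d'(v)\le1$ for all real $v\ge0$. Define
\[
a=\max\{0,\min(\alpha,2-1/\theta)\},\qquad b=\frac{1-a}{1-\alpha}\ge1,\qquad h(v)=\min\big\{d'(v),\ \theta(a+by(v))\big\}.
\]
This index takes values in $[0,1]$ and is non-increasing and right-continuous. We have
\begin{equation}\label{eq:gensandwich}
\theta y(v)\le h(v)\le\theta(a+by(v)),\qquad\text{and}\qquad\min(1,a+bx)\le x+\alpha\quad\text{for }x\in[0,1].
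\end{equation}
The last inequality holds because $a+(b-1)x$ is non-decreasing in $x$ and equals $\alpha$ at $x=1-\alpha$.

\begin{lemma}\label{lem:genslack}
Suppose $\theta\ge1/2$ or $\alpha=0$. Then $d(v)+h(v)(w-v)\ge\beta\,d(w)$ for all $v,w\ge0$.
\end{lemma}
\begin{proof}
We first check that the convex function $\phi(x)=1-x+\theta x(a+bx)$ is at least $\beta$ on $[0,1]$.
\begin{itemize}
\item If $\theta\ge1/(2-\alpha)$, then $a=\alpha$ and $b=1$, and the minimum of $\phi$ over $\mathbb R$ is $1-(1-\theta\alpha)^2/(4\theta)$.
\item If $1/2\le\theta\le1/(2-\alpha)$, then $a=2-1/\theta$ and $\phi'(1-\alpha)=\theta(2-a)-1=0$. The minimum is $\phi(1-\alpha)=\alpha+\theta(1-\alpha)$.
\item If $\theta<1/2$ and $\alpha=0$, then $\phi(x)=1-x+\theta x^2$ decreases on $[0,1]$ to $\theta$.
\end{itemize}

If $h(v)=d'(v)$ or $w\le v$, then $h(v)(w-v)\ge d'(v)(w-v)\ge d(w)-d(v)$ by concavity, which suffices. Otherwise $w>v$ and $h(v)=\theta(a+by)$, where $y=y(v)$. Let $u=(d(w)-d(v))/c\in[0,y]$. Slopes are at most $1$, so $w-v\ge cu$ and
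\[
\frac{d(v)+h(v)(w-v)-\beta d(w)}{c}\ge1-y+h(v)u-\beta(1-y+u).
\]
The right side is affine in $u$. It equals $(1-\beta)(1-y)\ge0$ at $u=0$ and $\phi(y)-\beta\ge0$ at $u=y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Suppose first that $\theta\ge1/2$ or $\alpha=0$. Apply Lemma~\ref{lem:equalize} to the expected indices. If $v_i=0$ then $f_i=0$. If $v_i>0$, then~\eqref{eq:gensandwich} gives $\theta(1-f_j)\le\mu\le\theta(a+b(1-f_i))$ for all $j$. Hence
\[
1-f_j\le\min\{1,\ a+b(1-f_i)\}\le1-f_i+\alpha,
\]
and $v$ is $\alpha$-fair. The bound $\chi(v)\ge\beta\chi(w^*)$ follows as in Theorem~\ref{thm:pof}, with Lemma~\ref{lem:genslack} in place of Lemma~\ref{lem:slack}.

If $\theta<1/2$ and $\alpha>0$, play $w^*$ with probability $\alpha$, and otherwise play the lottery just constructed for $\alpha=0$. The mixture is $\alpha$-fair and has utility at least $(\alpha+(1-\alpha)\theta)\chi(w^*)$.

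For tightness, let $x_0=\min\{1-\alpha,\ (1-\theta\alpha)/(2\theta)\}$ and $r=x_0+\alpha\le 1$. Substitution shows that $1-x_0+\theta rx_0=\beta$. Group $1$ has $V$ candidates and perfect targeting, so $\chi(w^*)=V$. Group $2$ has unreliable units with success probability $\theta$. It has $V^2$ candidates with probability $r$ and one candidate otherwise. A lottery with $\E[X_1]=xV$ has $f_1=x$ and $f_2\le1-r+1/V$, so fairness forces $x\le1-x_0+1/V$. Its utility is at most $xV+\theta r(1-x)V+1\le\beta V+2$. Let $V\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generalonline}]
We may assume $T\ge L$. Let $\eta=\sqrt{L/T}$. For values $q_i^t\in[0,1]$ computed from $v_i^t$ and the revealed states, set $v_i^t\propto\exp(\eta\sum_{t'<t}q_i^{t'})$ with sum $V$. Lemma~\ref{lem:standard}(c) gives, for every allocation $w$,
\begin{equation}\label{eq:genregret}
\sum_{t,i}q_i^t(w_i-v_i^t)\le2V\sqrt{LT}.
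\end{equation}
Let $\tau$ be the last round with $v_i^\tau\ge1/(GT)$. For every $j$, the update rule gives
\begin{equation}\label{eq:genbalance}
\sum_{t<\tau}(q_j^t-q_i^t)\le L/\eta=\sqrt{LT}.
\end{equation}
Write $y_i^t=1-d_i^t(v_i^t)/c_i^t$. Since $1-y_i^t\le\min(1,v_i^t)$, the rounds $t\ge\tau$ add at most $2$ to $\sum_t(y_j^t-y_i^t)$.

If $\theta\ge1/2$, take $q_i^t=h_i^t(v_i^t)$ and play $\Round(v^t)$. Lemma~\ref{lem:genslack} and~\eqref{eq:genregret} give the utility bound for $\sum_{t,i}d_i^t(v_i^t)$. For fairness, suppose $\tau>1$ and let $\bar y_i,\bar y_j$ be averages over the first $\tau-1$ rounds. By~\eqref{eq:gensandwich}, \eqref{eq:genbalance} and $\bar y_j\le1$,
\[
\bar y_j\le\min(1,a+b\bar y_i)+\frac{2\sqrt{LT}}{\tau-1}\le\bar y_i+\alpha+\frac{2\sqrt{LT}}{\tau-1}.
\]
So for every value of $\tau$ we have $\sum_t(y_j^t-y_i^t)\le\alpha T+2\sqrt{LT}+2$.

If $\theta<1/2$, run two copies of the update. The first uses $q_i^t=y_i^t$, which is $1/\theta$ times the index for $\alpha=0$. By~\eqref{eq:genbalance} its cumulative disparity is $O(\sqrt{LT})$. By Lemma~\ref{lem:genslack} and~\eqref{eq:genregret} it earns a $\theta$ fraction of the benchmark, up to $O(V\sqrt{LT})$. The second copy uses $q_i^t=(d_i^t)'(v_i^t)$. By concavity and~\eqref{eq:genregret} it earns the whole benchmark, up to the same error. In each round, play the rounded target of the second copy with probability $\alpha$, and that of the first otherwise.

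In both cases the two guarantees hold for the conditional expectations of $F_i^t$ and $\sum_io_i^t$. Azuma's inequality and a union bound over the groups transfer them to the realized values, adding $O(\sqrt{LT})$ to $\Delta$.
\end{proof}

\end{document}
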